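# How Much Precision Can Depth Buy? A Sharp Horizon Law for Quantized Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits of accuracy can a low-bit residual network gain when its depth doubles over a fixed horizon? We determine the answer over all ReLU operation libraries, to leading order in the horizon. Let $\tau$ be the horizon multiplied by the row-sum Lipschitz bound of the blocks, and let $\gamma=3.5911\ldots$ solve $\gamma\ln\gamma=1+\gamma$. For every smooth nonaffine target on a cube of any dimension, the best order of convergence in depth is $\gamma\tau+O(\log\tau)$. Real weights cannot do better, and a finite library with weights in $\{-1,0,1\}$ attains this order. In particular, the exponential rates of deep ReLU approximation are impossible at every finite horizon. The converse assigns generations to the breakpoints of a network and bounds the curvature that each generation can carry. The construction saturates this bound with a self-similar family of pulses. One quadratic block removes the restriction.

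## At a Glance: The Horizon Law and Its Consequences

**Horizon law.** Let $\alpha_{\mathbb R}(\tau)$ and $\alpha_3(\tau)$ be the best orders of convergence available to real and ternary libraries. For every smooth nonaffine target and all large $\tau$,

$$
\boxed{\;\gamma\tau-C\ln\tau\;\le\;\alpha_3(\tau)\;\le\;\alpha_{\mathbb R}(\tau)\;\le\;\gamma\tau+C\;}\tag{1}
$$

**Four central claims.**

1. **Every library meets a polynomial barrier.** It holds for each curved target, in mean error, at any weight precision (Theorem 3).
2. **Ternary weights reach the barrier.** The leading constant is independent of the target and the input dimension (Theorem 1).
3. **The horizon sets the matching depth.** Optimally matching a first-order comparator of depth $L$ takes depth $L^{(1+o(1))/(\gamma\tau)}$, with $o(1)\to0$ as $\tau\to\infty$ (Corollary 11).
4. **Multiplication is the bottleneck.** With one squared-ReLU block, a single horizon supports every order (Corollary 13).

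**Reading paths.** Section 4 contains the entire converse. Sections 5–7 contain the construction, and its sharp step is Section 6.

## 1 Introduction

Soltanalian (2026) models a quantized residual network as $D$ steps of size $T/D$, each selected from a declared library. The best error converges to a structural floor at rate $O(1/D)$. For certain teachers and libraries the error is exactly of order $1/D$, which gives a linear exchange between comparator depth and student depth.

That converse fixes the library. A designer can also change the library, add channels, or allow more bits per weight. Deep ReLU networks without a horizon constraint approximate polynomials with exponentially small error (Yarotsky, 2017), so the possible gain is large. This leaves the following question.

> *Over all ReLU libraries with a given horizon, how quickly can depth reduce the error for a fixed target, and how much of that rate is lost by quantizing the weights?*

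### 1.1 The horizon is an order of accuracy

By (1), each doubling of depth buys about $3.59\,\tau$ bits of accuracy in an optimal library. To leading order, the same number holds for real and ternary weights. The law applies to smooth teachers such as trained GELU and softmax-attention blocks.

It also applies to the residual-ReLU teacher of Soltanalian (2026), viewed as a full map. The flow of $\dot x=1-x_+$ from $x(0)=\xi-1$, with $\xi\in[0,1]$, ends at $x(1)=1-e^{-\xi}$. Its original two-atom library has first-order error. Larger ternary libraries and longer horizons reach any prescribed order, but no ReLU library of finite horizon reaches them all.

### 1.2 Where the constant comes from

Along a line, a ReLU network stores its curvature in slope jumps. High accuracy requires a fixed amount of curvature to be spread over very many breakpoints. Most of these must come from long chains of zero crossings, each made possible by earlier breakpoints.

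In the extremal case, a neuron passes on half of the curvature it reads at the old generation and half at the next. Over a horizon $\tau$, generation $k$ then receives curvature of order

$$e^{\tau/2}\,\frac{(\tau/2)^k}{k!}.$$

This falls below one near $k=\gamma\tau/2$. That generation has about $D^k$ breakpoints and supports error $D^{-2k}$. The proofs make both directions of this calculation rigorous.

**Scope.** Students use blocks with one hidden ReLU layer, and auxiliary channels are allowed. The library and its width stay fixed as $D\to\infty$. States are exact real numbers; Section 9 discusses rounding.

**Road map.** Section 2 reviews earlier work, and Section 3 states the main theorem. Section 4 proves necessity. Sections 5–7 prove achievability, using a compilation lemma proved in Appendix A. Section 8 derives the design consequences.

## 2 Related Work and Novelty Boundary

### 2.1 Quantization and residual flows

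Ou, Schenkel and Bölcskei (2024) convert high-precision feedforward networks into deeper low-precision ones. Güntürk and Li (2021) approximate smooth functions with one-bit networks. Neither imposes a residual horizon. The first-order theorem of Soltanalian (2026) does impose one, and builds on rounding results in mixed-integer control (Sager, Bock and Diehl, 2012).

Cheng, Li, Lin and Shen (2026) characterize the least horizon needed to approximate a map arbitrarily well by flows. They also show that a finite horizon suffices for sufficiently smooth targets. We determine how the remaining error can decay with the number of layers.

### 2.2 Depth and linear pieces

Sawtooth compositions are due to Telgarsky (2016), and their use for squaring to Yarotsky (2017). We use the version with many teeth per stage from Lu, Shen, Yang and Zhang (2021).

Counting linear pieces limits the order for curved targets at *fixed depth* (Yarotsky, 2017; Petersen and Voigtlaender, 2018). Liu, Wang, Wu and Zhang (2026) contrast this limit with smooth activations. When depth grows, piece counting gives only exponentially small lower bounds. Our converse remains polynomial at unbounded depth.

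The view of a residual network as an ensemble of short paths goes back to Veit, Wilber and Belongie (2016); see also Dherin and Munn (2025). The associated binomial path count appears in Lemma 6.

### 2.3 Norm constraints and second-order variation

Savaré (1996) showed that taking positive parts preserves bounded second-order variation. Huster, Chiang and Chadha (2018) bounded this variation for row-sum-constrained ReLU networks at every depth. Neumayer et al. (2022) and Nakhleh and Nowak (2026) develop related restrictions. Our Lemma 2 is a weighted refinement of the variation estimate.

A variation bound alone does not limit the rate for a target within that bound. Jiao, Wang and Yang (2022) approximate the square at a fixed norm budget. Shi, Chen, Huang and Wang (2026) obtain exponential convergence in feedforward depth at fixed width and norm budget. Our barrier therefore depends on the residual horizon specifically.

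**What is added.** To our knowledge, the polynomial barrier, its sharp constant, and the attainment of that constant by a finite library are new. The two main new tools are the generation weights of Lemma 2 and the splitting identity of Lemma 7.

## 3 Full-Map Accuracy at a Fixed Horizon

Matrix norms are maximum absolute row sums. A *block* on $\mathbb R^q$ and its *gain* are

$$
G(z)=Az+V(Wz+b)_++c,\qquad \operatorname{gain}(G)=\bigl\|\,|A|+|V||W|\,\bigr\|,
$$

with absolute values taken entrywise. The rows of $W$ are its *neurons*. The gain bounds the Lipschitz constant of $G$ in the maximum norm, and it is at most $\|A\|+\|V\|\|W\|$.

A depth-$D$ network on $\Xi=[0,1]^d$ computes

$$
z_0=\iota(\xi),\qquad z_{k+1}=z_k+hG_k(z_k),\qquad F(\xi)=o(z_D),\qquad h=T/D.
$$

Here $\iota$ and $o$ are affine maps whose linear parts have norm at most one. The *effective horizon* of the network is $h\sum_k\operatorname{gain}(G_k)$. We take scalar outputs, since vector targets can be treated one coordinate at a time.

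A *library* $\mathcal G$ specifies $q,T,\iota,o$ and a possibly infinite set of blocks with a bounded number of neurons. Its effective horizon is $T\sup_G\operatorname{gain}(G)$. It is *ternary* if all weights and biases, including those of $\iota$ and $o$, lie in $\{-1,0,1\}$.

Let $E_D(F^\star;\mathcal G)$ be the infimum of $\|F-F^\star\|_\infty$ over the depth-$D$ networks of $\mathcal G$. Define

$$
\alpha_{\mathbb R}(\tau)=\sup_{\mathcal G}\limsup_{D\to\infty}\frac{\ln(1/E_D)}{\ln D},
\qquad
\alpha_3(\tau)=\sup_{\mathcal G\text{ ternary}}\liminf_{D\to\infty}\frac{\ln(1/E_D)}{\ln D}.
$$

Both suprema range over libraries of effective horizon at most $\tau$.

**Theorem 1 (Horizon law).** *Let $F^\star$ be $C^\infty$ on a neighborhood of $\Xi$ and not affine on $\Xi$. There is $C=C(F^\star)$ such that (1) holds for every $\tau\ge C$.*

## 4 Necessity of a Polynomial Depth Price

### 4.1 Generations of breakpoints

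A *marking* is a finite set $X\subset[0,1]$ containing $0$ and $1$, together with a nonnegative integer $\operatorname{gen}(s)$ for each $s\in X$. Let $X_j$ be the number of marks of generation at most $j$, with $X_{-1}=0$.

A continuous function $g:\mathbb R\to\mathbb R$ is *adapted* if it is affine between consecutive marks and constant on both outer half-lines. Write $[g'](s)$ for its slope jump at $s$, and define the seminorm

$$
\|g\|_X=\sum_{s\in X}\gamma^{\operatorname{gen}(s)}\,|[g'](s)|.
$$

Adding marks does not change the seminorm of a function that is already adapted.

**Lemma 2 (One neuron).** *Let $g$ be adapted and nonzero at every mark. Add each zero of $g$ to the marking. Give it generation one more than the least generation of an old mark in the two adjacent components of $\{g\ne0\}$. Then $g_+$ is adapted to the new marking,*

$$
\|g_+\|_X\le\frac{1+\gamma}{2}\,\|g\|_X,
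$$

*and $X_j$ increases by at most twice the old value of $X_{j-1}$.*

**Proof.** Every zero is a simple sign change between marks. Let $I$ be a component of $\{g\ne0\}$. If $I$ is bounded, the slopes at its ends have opposite signs. At an infinite end the slope is zero. In every case $I$ contains a mark, and

$$
\sum_{c\in\partial I}|g'(c)|\le\sum_{s\in X\cap I}|[g'](s)|.
$$

Moreover, $\operatorname{gen}(c)\le1+\operatorname{gen}(s)$ for all $c$ and $s$ in these sums.

Let $P_+$ and $P_-$ be the contributions to $\|g\|_X$ from the positive and negative components. Each zero bounds exactly one component of each sign. The new breakpoints of $g_+$ therefore contribute at most $\gamma\min(P_+,P_-)$, and the old ones contribute $P_+$. Hence

$$
\|g_+\|_X\le P_++\gamma\min(P_+,P_-)\le P_++P_-+\frac{\gamma-1}{2}(P_++P_-).
$$

A new mark of generation at most $j$ is an endpoint of a component containing an old mark of generation at most $j-1$. Each such old mark accounts for at most two new ones. ∎

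### 4.2 A barrier for every library

**Theorem 3 (Polynomial barrier).** *Let $F^\star\in L^1(\Xi)$ be $C^2$ and nonaffine on some open ball. There are $c,C>0$, depending only on $F^\star$, such that every network with $\nu$ neurons in total and effective horizon at most $\tau$ satisfies*

$$
\|F-F^\star\|_{L^1(\Xi)}\ge c\left(e+\frac{2e\nu}{1+\tau}\right)^{-\gamma\tau-C}.
$$

**Proof.** *Step 1: propagate the marking.* Restrict the network to a segment $\xi+sv\subset\Xi$, with $0\le s\le1$, and extend all functions of $s$ constantly beyond the endpoints. Start with the marks $0$ and $1$ in generation zero. Each coordinate of $z_0$ has seminorm at most $2$.

Apply Lemma 2 to the neurons in order. Arbitrarily small successive changes of the biases make each preactivation nonzero at the current marks. These changes preserve the gains, and the final bound passes to the limit as they vanish.

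A block multiplies the largest coordinate seminorm by at most $1+h\operatorname{gain}(G_k)(1+\gamma)/2$. The restricted output $g$ therefore satisfies

$$
\|g\|_X\le2e^{(1+\gamma)\tau/2}=2\gamma^{\gamma\tau/2}.\tag{2}
$$

The counting recursion in Lemma 2 gives, for $j\ge1$,

$$
X_j\le2\sum_{i\le j}2^i\binom{\nu}{i}\le2\left(e+\frac{2e\nu}{j}\right)^j.\tag{3}
$$

*Step 2: test the curvature.* After changing the sign of $F^\star$ and $F$ if necessary, there is a cylinder of parallel segments on which $f(s)=F^\star(\xi+sv)$ satisfies $f''\ge\kappa>0$. Fix one of these segments. Put $j=\lceil\gamma\tau/2+C_0\rceil$, where $C_0\ge1$ and $\gamma^{C_0}\ge15/\kappa$.

Divide $[0,1]$ into $K=2X_j$ equal intervals. At least half have no mark of generation at most $j$ in their interior. On each such interval set $\phi=t^2(1-t)^2$, where $t\in[0,1]$ is the local coordinate. Set $\phi=0$ elsewhere. Then

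$$
\int\phi\ge\frac1{60},\qquad 0\le\phi\le\frac1{16},\qquad|\phi''|\le2K^2.
$$

Integration by parts and (2) give

$$
\int f\phi''\ge\frac{\kappa}{60},\qquad
\int g\phi''=\sum_s[g'](s)\phi(s)\le\frac{\gamma^{-j-1}}{16}\|g\|_X\le\frac{\kappa}{120}.
$$

Thus $\|f-g\|_{L^1}\ge\kappa/(240K^2)$. Insert (3), use $1+\tau\le j\le\gamma\tau/2+C_0+1$, and integrate over the cylinder. ∎

A library has $\nu=O(D)$, so this proves the last inequality in (1). The same estimates also constrain nonsmooth targets.

**Corollary 4 (Superpolynomial accuracy forces singular curvature).** *Suppose $F^\star$ is continuous and some library of finite effective horizon has $\limsup_D\ln(1/E_D)/\ln D=\infty$. Then, along every segment, the second derivative of $F^\star$ is a finite singular measure.*

**Proof.** Let $f$ be the restriction of $F^\star$. Choose marked restrictions $g_D$ that converge to $f$ faster than every power of $D$ along a subsequence. By (2), $f''$ is a finite measure.

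Fix $j\ge1$. Let $\rho$ be a standard mollifier of radius $D^{-j-1}$, and let $U_D$ be the neighborhood, of the same radius, of the marks of generation at most $j$. By (3), $|U_D|=O(1/D)$. Thin the subsequence so that these measures are summable.

On $[0,1]\setminus U_D$, the functions $(f-g_D)*\rho''$ tend uniformly to zero, while $\int|g_D*\rho''|\le2\gamma^{\gamma\tau/2-j-1}$. Also, $f*\rho''$ tends almost everywhere to the density of the absolutely continuous part of $f''$. Fatou's lemma bounds the $L^1$ norm of that density by $2\gamma^{\gamma\tau/2-j-1}$. Let $j\to\infty$. ∎

**Necessity consequence.** At a fixed horizon, each additional bit of accuracy for a curved target multiplies the lower bound on depth by a constant factor. More precise weights do not change this.

## 5 Programs and Ternary Execution

### 5.1 Shears and loops

Fix $\tau$, put $h=\tau/D$, and let $D\to\infty$. State coordinates are called *registers*. Initially they contain $\xi$ and zeros. A *program* uses two kinds of instruction.

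- A **shear** has disjoint source and target registers. To each target it adds a real linear combination of the sources, their positive parts, and the constant $1$. Its *cost* is the largest sum of absolute coefficients for one target. It is *elementary* if only one coefficient is nonzero.
- A **loop** repeats $z\mapsto z+hG(z)$ exactly $M$ times, where $G$ has rational entries, $b=c=0$, and gain at most one. Its cost is $Mh$.

Costs add along a program. Shears on disjoint registers can run side by side at the maximum of their costs. So can loops of equal length.

A family of programs indexed by $D$ is *admissible* if:

1. its numbers of registers and nonelementary shears are bounded;
2. it has $o(\sqrt D)$ elementary shears;
3. its loop blocks belong to one finite set.

**Lemma 5 (Ternary compilation).** *Suppose an admissible family has cost at most $\tau-2$. For every $r$, there is a ternary library of effective horizon at most $\tau$ whose depth-$D$ networks reproduce the output of the family with uniform error $O(D^{-r})$.*

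Appendix A gives the proof.

### 5.2 Pipelining a feedforward computation

Fix a rational $\theta>0$ and put $\eta=\theta^2$. A *sweep layer* is a map

$$
\Phi(z)=\frac1M\sum_{i=0}^{M-1}V\Bigl(\bigl(W+B+\tfrac iMB'\bigr)z\Bigr)_+ .
$$

Here $V,W$ are rational, independent of $M$, and of norm at most one. The matrices $B,B'$ have norm at most $\eta$ and may depend on $M$. Sweep layers are positively homogeneous.

**Lemma 6 (Pipelining).** *Let $\Phi_1,\ldots,\Phi_n$ be sweep layers, let $R\ge n$, and suppose $Mh\le1$. Put $\delta=Mh/(1+\theta)$. A program of $R$ shears and $R$ loops, of cost at most $R\bigl(Mh+\theta/(Mh)\bigr)$, writes*

$$
\binom Rn\delta^n\,(\Phi_n\circ\cdots\circ\Phi_1)(z)
$$

*into fresh registers. Its loop blocks do not depend on $M$ or $h$.*

**Proof.** Use register groups $Z_{l,t}$ for $1\le l\le n$ and $0\le t\le R$, initially zero. Let every $Z_{0,t}$ denote the input $z$.

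In round $u=1,\ldots,R$, write $Y_l=Z_{l-1,u-1}$. One shear, of cost at most $\theta/(Mh)$, fills fresh registers with

$$
U_l=B_lY_l/\theta,\qquad U_l'=B_l'Y_l/(\theta Mh).
$$

Next run $M$ steps of the block with velocities

$$
\dot U_l=U_l',\qquad \dot Z_{l,t}=\frac{V_l(W_lY_l+\theta U_l)_+}{1+\theta}\quad(t\ge u),
$$

and all other velocities zero. Its gain is at most one.

The groups $Y_l$ stay fixed during the round. At step $i$ we have $\theta U_l=(B_l+\frac iMB_l')Y_l$. Thus every $Z_{l,t}$ with $t\ge u$ gains $\delta\Phi_l(Y_l)$. Homogeneity and the identity $\sum_{u=1}^t\binom{u-1}{l-1}=\binom tl$ now show by induction that the final value of $Z_{l,t}$ is $\binom tl\delta^l(\Phi_l\circ\cdots\circ\Phi_1)(z)$. ∎

## 6 Squaring at the Optimal Rate

Write $\Lambda(s)=\operatorname{dist}(s,\mathbb Z)$ and $\Lambda_N(s)=N^{-2}\Lambda(Ns)$. Let $J_N$ be the piecewise linear interpolant of $s^2$ on $[0,1]$ with mesh $1/N$. Its error is $1/(4N^2)$. For positive integers $K,N$,

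$$
J_{KN}-J_N=\frac2K\sum_{i=0}^{K-1}\Bigl(\Lambda_N-\frac{i}{KN^2}\Bigr)_+-\Bigl(1+\frac1K\Bigr)\Lambda_N.\tag{4}
$$

Indeed, in the local coordinate $t$ of a cell, the left side is $N^{-2}(J_K(t)-t)$. This is symmetric under $t\mapsto1-t$, so $t$ may be replaced by $\Lambda(Ns)$. Finally, $J_K$ has slope $(2i+1)/K$ on its $i$th cell.

It remains to generate the waves $\Lambda_N$ efficiently. The usual sawtooth layer cancels the old breakpoints and so discards half of the curvature. To saturate Lemma 2, both halves must remain usable by later layers.

### 6.1 Splitting a pulse without losing curvature

A *pulse* is a continuous piecewise linear function $\psi$, supported in $[0,1]$ and symmetric about $1/2$. If its slope jumps are $\mu_p$, then

$$
\psi(y)=\sum_p\mu_p(p-y)_+,\qquad\sum_p\mu_p=0.
$$

A *unit pulse* has rational knots and jumps, with $\sum_p|\mu_p|=1$. An example is $\psi_*=\Lambda/4$ on $[0,1]$, extended by zero.

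Let $Q\ge6$ be even, with $\eta=2/(Q-4)$. Put $y=Q|s-\frac12|$ and define

$$
(\mathcal S\psi)(s)=\frac1{4Q}\left[\psi(y)+\frac1{M^2}\sum_{i=0}^{M-1}\psi\bigl(M(y-1)-i\bigr)\right].
$$

This pulse consists of two coarse copies of $\psi$ flanked by $2M$ fine copies. The supports of the copies have disjoint interiors.

**Lemma 7 (Splitting).** *For every finite list $\Psi$ of unit pulses, there are a finite list $\Psi'$ of unit pulses, independent of $M$, and a sweep layer $\Phi$ such that*

$$
\Phi\bigl((\mathcal S^l\Psi')(s)\bigr)=(\mathcal S^{l+1}\Psi)(s)\qquad\text{for all }s\text{ and all }l\ge0.
$$

**Proof.** Fix $\psi\in\Psi$ and split its jumps as $\mu=\mu^+-\mu^-$. Both parts have total mass $1/2$. Set

$$
\pi(p,p')=2\bigl(\mu_p^+\mu_{p'}^--\mu_p^-\mu_{p'}^+\bigr).
$$

Then $\sum_{p'}\pi(p,p')=\mu_p$, $\sum_p\pi(p,p')=-\mu_{p'}$, and $\sum|\pi|=1$. With $a_{i,p}=1+(i+p)/M\in[1,2]$, it follows that

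$$
\mathcal S\psi=\frac1{4QM}\sum_{i=0}^{M-1}\sum_{p,p'}\pi(p,p')\bigl[(a_{i,p}-y)_+-(p'-y)_+\bigr].
$$

Each bracket can be computed by a single neuron. Let $u_{p'}=(2-y)_+-(p'-y)_+$. Let $\chi$ equal one for $y\le2$, decrease linearly to zero at $y=Q/2$, and vanish afterward. For $p'\le a\le2$,

$$
(a-y)_+-(p'-y)_+=\bigl(u_{p'}-(2-a)\chi\bigr)_+,
$$

as one checks on $y\le p'$, on $p'\le y\le2$, and on $y\ge2$.

As functions of $s$, both $\hat u_{p'}=u_{p'}/(4Q)$ and $\hat\chi=\chi/(4Q\eta)$ are unit pulses. Therefore

$$
\mathcal S\psi=\frac1M\sum_{i=0}^{M-1}\sum_{p,p'}\pi(p,p')\Bigl(\hat u_{p'}-\eta\bigl(1-\tfrac{i+p}{M}\bigr)\hat\chi\Bigr)_+ .
$$

Let $\Psi'$ list $\hat\chi$ and all the required $\hat u_{p'}$. The last display is a sweep layer applied to $\Psi'$, which proves the case $l=0$.

For each $s$, we can write $(\mathcal S^l\psi)(s)=c(s)\psi(t(s))$, where $c(s)\ge0$ and $t(s)$ do not depend on $\psi$. Positive homogeneity then gives the general case. ∎

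Apply Lemma 7 repeatedly, starting from the list $\{\psi_*\}$. It shows that $n$ sweep layers compute $\mathcal S^n\psi_*$ from a finite list of unit pulses that is independent of $M$.

### 6.2 Extracting one generation

The function $\mathcal S^n\psi_*$ has copies at many scales and in irregular positions. The next lemma collects all the copies at one scale into a uniform wave. A bar denotes the $1$-periodic extension of a pulse.

**Lemma 8 (Extraction).** *Let $0\le j\le n$, suppose $2Q^n$ divides $M$, and put $N=Q^nM^j$. Then*

$$
2^{-n-2}\binom nj\Bigl(\Lambda_N-\frac1{4N^2}\Bigr)
$$

*is a linear combination of $Q^{n(j+1)}2^{j+1}$ translates of $\overline{\mathcal S^n\psi_*}$, with coefficients of total absolute value one.*

**Proof.** Divide $[0,1)$ into $Q$ equal half-open slots. Let $\mathbf 1_0$ be the periodic indicator of the two middle slots, and $\mathbf 1_1$ that of their two neighbors. By symmetry of pulses,

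$$
\overline{\mathcal S\psi}(s)=\frac1{4Q}\bigl[\mathbf 1_0(s)\bar\psi(Qs)+M^{-2}\mathbf 1_1(s)\bar\psi(QMs)\bigr].
$$

Iteration gives

$$
\overline{\mathcal S^n\psi_*}(s)=\sum_{w\in\{0,1\}^n}\frac{M^{-2|w|}}{4(4Q)^n}\,\Lambda(K_ns)\prod_{i=1}^n\mathbf 1_{w_i}(K_{i-1}s),\tag{5}
$$

where $|w|=\sum_iw_i$, $K_0=1$, and $K_i=K_{i-1}QM^{w_i}$.

Apply the product of the following commuting operators:

- $\mathsf A_{i,l}$, for $1\le i\le n$ and $0\le l\le j$, which averages the translations by $t/(Q^iM^l)$ over $t=0,\ldots,Q-1$;
- $\mathsf A'_l$, for $0\le l<j$, which averages the translations by $0$ and $1/(2Q^nM^l)$;
- $\Delta f=\frac12\bigl[f-f(\cdot+\frac1{2N})\bigr]$.

This product has the stated number of terms and total weight. We may apply its factors in a different order to each summand of (5).

Suppose the first $i-1$ indicators of a summand have been removed, and $l=w_1+\cdots+w_{i-1}\le j$. Then $\mathsf A_{i,l}$ replaces the $i$th indicator by $2/Q$, because all later factors have period $1/(Q^iM^l)$. There are three cases.

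*Case $|w|<j$.* Remove all the indicators. Since $\Lambda(t)+\Lambda(t+\frac12)=\frac12$, the operator $\mathsf A'_{|w|}$ makes the result constant. Then $\Delta$ annihilates it.

*Case $|w|>j$.* Let $i$ be the position of the $(j+1)$st one in $w$. Remove the first $i$ indicators. The result has period $1/(Q^iM^{j+1})$, and $1/(2N)$ is a multiple of this period. Again $\Delta$ annihilates it.

*Case $|w|=j$.* Removing all the indicators leaves $2^{-n-2}\Lambda_N$. The other averages translate by multiples of $1/N$ and leave it unchanged. Finally, $\Delta\Lambda_N=\Lambda_N-1/(4N^2)$.

There are $\binom nj$ words in the last case. ∎

### 6.3 The squaring program

**Proposition 9 (Optimal squaring).** *For every sufficiently large integer $m$, put $k=\lfloor\gamma(m-4\ln m)\rfloor$. An admissible family of cost at most $2m+C$, with $C$ absolute, computes $s^2$ on $[0,1]$ with error $O(D^{-2k-2})$. Any fixed number of squares can be computed at the same cost.*

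**Proof.** *Parameters.* Take $\theta=m^{-4}$, $Q=2m^8+4$, and $R=25m^2$, so that $\eta=\theta^2=2/(Q-4)$. Let $M$ be the largest multiple of $2Q^{5m}$ with $RMh\le2m$. Then $M=\Theta(D)$. For large $D$, the quantity $\delta=Mh/(1+\theta)$ satisfies

$$
\delta\ge\frac1{25m},\qquad(R\delta)^n\ge\tfrac12(2m)^n\quad(n\le5m).
$$

Put $n_j=m+j$ and $N_j=Q^{n_j}M^j$. Note that $n_j\le5m$ for $j\le k$. The first three steps below run side by side for $j=0,\ldots,k$.

*Step 1: initial pulses.* For $s\in[0,1]$ and $t\in[0,1)$, a unit pulse satisfies

$$
\bar\psi(s+t)=\sum_p\mu_p\bigl[(p-t-s)_++(p+1-t-s)_+\bigr].
$$

Two shears of total cost at most $5$ therefore produce all the initial pulses from Lemma 7, at all the translations from Lemma 8, reduced modulo one.

*Step 2: waves.* For each translation, pipeline the $n_j$ sweep layers by Lemma 6. The cost is at most $2m+25mR\theta\le2m+1$. By Lemma 8, a combination of the outputs with total weight one equals $\Omega_j\bigl(\Lambda_{N_j}-1/(4N_j^2)\bigr)$, where

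$$
\Omega_j=\binom R{n_j}\delta^{n_j}\,2^{-n_j-2}\binom{n_j}{j}\ge\frac1{16}\,\frac{m^m}{m!}\,\frac{m^j}{j!}.
$$

Here we used $\binom Rn\ge R^n/(2\,n!)$, valid for $R\ge n^2$.

Let $\varphi(x)=1+x-x\ln x$. It is concave, with $\varphi(0)=1$ and $\varphi(\gamma)=0$. Stirling's formula gives, for an absolute $c>0$,

$$
\Omega_j\ge\frac cm\,e^{m\varphi(j/m)}\ge\frac cm\,e^{m-j/\gamma}\ge cm^3.
$$

For large $m$ this exceeds $H:=(k+1)/\delta$, since $H\le100m^2$. Also $H/N_j^2\le\eta$. A shear of cost at most $2$ now writes $H\Lambda_{N_j}$.

*Step 3: refinement.* Put $K=QM$. Writing $i=l+Qi'$, with $0\le l<Q$ and $0\le i'<M$, exhibits

$$
\frac1K\sum_{i=0}^{K-1}\Bigl(H\Lambda_{N_j}-\frac{Hi}{KN_j^2}\Bigr)_+
$$

as a sweep layer applied to $(H\Lambda_{N_j},1)$. Lemma 6 with $n=R=1$ computes $\delta$ times this quantity at absolutely bounded cost.

*Step 4: summation.* We have $\delta H=k+1$ and $H\ge k+1$. Hence one shear of cost at most $4$ adds the right sides of (4) for $N=N_0,\ldots,N_k$. Two more shears, of total cost at most $4$, add $J_{N_0}$.

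Since $N_{j+1}=KN_j$, the sum telescopes to $J_{N_{k+1}}$. Its error is at most $M^{-2k-2}$. The numbers of registers and instructions, and the loop blocks, are independent of $D$. Several copies of the program can run side by side. ∎

## 7 From Squares to Every Smooth Target

Evaluating a high-degree polynomial by repeated use of Proposition 9 would multiply the required horizon. We avoid this by using the proposition only for the quadratic Taylor term. The higher terms are small, and small terms can be computed at vanishing cost.

### 7.1 Routines and the cost of a small correction

Let $N\ge2$. A *routine* is a sequence of $O(N)$ elementary shears, with cost and register count bounded independently of $N$. Its work registers start at zero and are numbered. Each shear writes to a work register and reads an input, the constant $1$, or a lower-numbered work register.

Routines have bounded Lipschitz constants. They are closed under composition and bounded linear combination.

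For $s\in[0,1]$, let $t$ be the fractional part of $Ns$, and define $v_a(s)=N^{-2}(t^a-t)$.

**Lemma 10 (Routines).**

*(a) A routine computes $c+c'y+\sum_ic_i(y-b_i)_+$ whenever there are $O(N)$ knots $b_i\in[0,1]$ and $|c|+|c'|+\sum_i|c_i|$ is bounded.*

*(b) A routine computes $J_{N^k}$ with at most $CkN$ shears and cost at most $Ck$, where $C$ is absolute.*

*(c) For fixed integers $a\ge2$ and $r$, a routine computes $v_a$ with error $O(N^{-r})$.*

*(d) If a routine computes $f$ and $\varepsilon>0$, then $O(N)$ elementary shears add $\varepsilon f$ to an accumulator and return all work registers to zero. Their cost is at most $C(\varepsilon^\beta+\varepsilon)$, where $C,\beta>0$ depend only on the bounds of the routine.*

**Proof.** (a) Order the knots increasingly. Copy $y$ into a work register and lower it successively to $y-b_1,y-b_2,\ldots$. After each move, add $c_i$ times its positive part to the output. The moves cost at most one in total.

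(b) We have

$$\Lambda_{N^{j+1}}=N^{-2j-2}\Lambda\bigl(N^{2j+1}\Lambda_{N^j}\bigr).$$

On the range of $\Lambda_{N^j}$, the outer function has slopes $\pm1/N$ and fewer than $N$ interior knots. Part (a) applies to it, to $\Lambda_1$, and to the right side of (4) with $K=N$. Start from $J_1(s)=s$ and sum $k$ refinements.

(c) By (b), affine rescaling and polarization, routines approximate any fixed polynomial on a fixed box within $O(N^{-r})$.

The map $t\mapsto(\Lambda(t),\Lambda(t+\frac14))$ traverses the boundary of a square once, affinely on each side. A continuous boundary function that is polynomial on each side extends to a polynomial. To see this, subtract the linear interpolation between one pair of opposite sides, and then that between the other pair (Coons, 1967). Hence $t^a-t=P_a(\Lambda(t),\Lambda(t+\frac14))$ on $[0,1]$ for some polynomial $P_a$.

Part (a) computes $N^{-2}\Lambda(Ns)$ and $N^{-2}\Lambda(Ns+\frac14)$. Feed these into the routine for $P_a$, with all its additive constants multiplied by $N^{-2}$. By homogeneity, the output approximates $v_a$ as required.

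(d) Suppose $\varepsilon\le1$. Give the inputs and the constant the number zero, and let $n$ be the number of the output register. Put $\sigma=\varepsilon^{1/(n+1)}$. Multiply each coefficient from register $i$ to register $j$ by $\sigma^{j-i}$.

Register $j$ now holds $\sigma^j$ times its former value, and the cost is multiplied by at most $\sigma$. Add $\sigma$ times the output to the accumulator. Then run the routine backward with negated coefficients, as in Bennett (1973).

For $\varepsilon>1$, leave the routine unscaled and use coefficient $\varepsilon$ in the addition. ∎

### 7.2 Proof of Theorem 1

Only the first inequality in (1) remains to be proved.

*Step 1: ridge decomposition.* Extend $F^\star$ to a smooth periodic function and order its Fourier frequencies by size. This gives

$$
F^\star(\xi)=\sum_{i\ge1}g_i(\ell_i(\xi)),\qquad\ell_i(\xi)=\frac12+\frac{\omega_i\cdot\xi}{2\|\omega_i\|_1}\in[0,1],
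$$

with the constant term included in $g_1$. For each $r$, the norms $\|g_i\|_{C^r}$ decay faster than every power of $i$.

Put $N=\lfloor D^{1/5}\rfloor$ and keep the terms $i\le N$. The omitted tail is smaller than every power of $1/D$. Let $m,k$ be as in Proposition 9, and put $r=5(2k+2)$.

*Step 2: Taylor expansion of one ridge.* Let $I_Ng$ be the piecewise linear interpolant of $g$ with mesh $1/N$. Let $\phi_a$ be the continuous piecewise linear function with $\phi_a(0)=0$ and slope $g^{(a)}(l/N)/a!$ on the cell $[l/N,(l+1)/N]$.

For $2\le a<r\le N$, we have $|v_a(s)|\le N^{-2}(a-1)\min(t,1-t)$. Thus $s$ and $s+v_a(s)$ lie in the same closed cell. Taylor expansion at its left endpoint gives

$$
g(s)=I_Ng(s)+\sum_{a=2}^{r-1}N^{2-a}\bigl[\phi_a(s+v_a(s))-\phi_a(s)\bigr]+O\bigl(\|g\|_{C^r}N^{-r}\bigr).\tag{6}
$$

In the form of Lemma 10(a), the coefficient sums of $I_Ng$ and $\phi_a$ are $O(\|g\|_{C^2})$ and $O(\|g\|_{C^{a+1}})$, respectively.

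*Step 3: the quadratic terms.* Use Proposition 9 once to approximate all the squares $((\xi_u+\xi_v)/2)^2$, for $1\le u\le v\le d$. Each $\ell_i(\xi)^2$ is a linear combination of these squares, the inputs and $1$, with coefficients bounded in terms of $d$. Also $v_2(s)=s^2-J_N(s)$.

For $g=g_i$ and $s=\ell_i(\xi)$, the interpolant and the $a=2$ term of (6) are therefore computed by $\|g_i\|_{C^3}$ times a routine in the stored squares and inputs. The bounds of this routine depend only on $d$. By Lemma 10(d), all these terms can be added, reusing the same work registers, at cost at most

$$
C_d\sum_i\bigl(\|g_i\|_{C^3}^{\beta_d}+\|g_i\|_{C^3}\bigr)<\infty.
$$

This bound is independent of $m$. The total error is $O(D^{-2k-2})$.

*Step 4: the higher terms.* By Lemma 10(a) and (c), the terms $a\ge3$ are approximated by $\|g_i\|_{C^r}/N$ times a routine whose bounds depend only on $d$ and $r$. Their total error is $O(N^{-r})$. For large $D$, their total cost is at most

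$$
C_{d,r}\sum_i\bigl(\|g_i\|_{C^r}/N\bigr)^{\beta_{d,r}},
$$

which tends to zero as $D\to\infty$.

*Step 5: compilation.* Steps 3 and 4 use a bounded number of registers and $O(N^2)=o(\sqrt D)$ elementary shears. The family is therefore admissible. For large $D$, its cost is at most $2m+C_1$, where $C_1$ depends only on $F^\star$. Its error is $O(D^{-2k-2})$.

Take $m=\lfloor(\tau-C_1-2)/2\rfloor$ and apply Lemma 5. For large $\tau$,

$$
\alpha_3(\tau)\ge2k+2\ge2\gamma(m-4\ln m)\ge\gamma\tau-C\ln\tau.\qquad∎
$$

**Library consequence.** The library can be chosen from $d$, $\tau$ and $m$ alone. All other information about the target is carried by the schedule.

## 8 From the Horizon Law to Design Rules

### 8.1 Matching depth

Following Soltanalian (2026), let $D_{\mathrm{match}}(L)$ be the least depth at which a library is as accurate as a depth-$L$ comparator.

**Corollary 11.** *Let $F^\star$ be as in Theorem 1, and suppose the comparator has error $\Theta(1/L)$. Every library of effective horizon at most $\tau$ has $D_{\mathrm{match}}(L)=\Omega\bigl(L^{1/(\gamma\tau+C)}\bigr)$. For large $\tau$, some ternary library of that horizon has $D_{\mathrm{match}}(L)=O\bigl(L^{1/(\gamma\tau-C\ln\tau)}\bigr)$.*

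**Proof.** Solve the error bounds of Theorem 3 and Section 7.2 for $D$. ∎

### 8.2 Other residual scalings

Theorem 3 is uniform in the horizon, so it also covers steps larger than $1/D$.

**Corollary 12.** *Consider real-weight networks of any state dimension, with one neuron per block, gains at most one, and step $h\in[C/D,1]$, where $C$ is a large absolute constant. Their best uniform error for $\xi^2$ on $[0,1]$ is*

$$
\exp\bigl(-\Theta(Dh\ln(2/h))\bigr).
$$

**Proof.** Theorem 3, with $\nu=D$ and $\tau=Dh$, bounds the error from below. For the upper bound, use Lemma 10(b) with $N=\lceil2/h\rceil$ and $k=\lfloor cDh\rfloor$. An elementary shear with coefficient $t$ takes $\lceil|t|/h\rceil$ real-weight blocks. For a small absolute $c$, the routine fits in depth $D$. Its error is at most $N^{-2k}$. ∎

Steps of order $1/D$, $1/\sqrt D$ and $1$ thus give $\Theta(\log D)$, $\Theta(\sqrt D\log D)$ and $\Theta(D)$ bits of accuracy, respectively. The last is Yarotsky's rate.

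### 8.3 One quadratic block

**Corollary 13.** *Allow one further block, which writes $\frac18(\xi_u+\xi_v)_+^2$ into separate registers for $u\le v$. Charge it gain one, its Lipschitz constant on $\Xi$. For every smooth $F^\star$ there is a single $\tau_0$ such that, for every $\alpha$, some finite library of effective horizon at most $\tau_0$ has error $O(D^{-\alpha})$.*

**Proof.** Running the new block for $\lceil2/h\rceil$ steps gives a known multiple, between $1$ and $2$, of the exact squares needed in Section 7.2. Use these in place of Proposition 9, and take an integer $r\ge\max(5\alpha,4)$. For large $D$, the remaining cost is bounded independently of $r$. Compile the remaining instructions by Steps 1–3 of Appendix A. ∎

## 9 Discussion and Limitations

**The lower-order term.** Theorem 1 leaves a gap of $O(\log\tau)$ in the exponent. It does not give the exact order at a small horizon.

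**Width.** The optimal construction has a width that is fixed in $D$ but grows very quickly with $\tau$. The depth at which its rate takes effect also grows quickly. We do not propose it as a practical architecture. Theorem 3 is nonasymptotic and holds at every width.

**Normalization.** The value of $\gamma$ belongs to the row-sum gain. At fixed width, passing to another operator norm changes the horizon by at most a constant factor, so the barrier remains polynomial. It also remains polynomial for leaky ReLU, hard tanh and soft thresholding, which are finite combinations of ReLUs and affine maps. Students with smooth activations, attention or hard routing are not covered.

**Activation precision.** Rounding every state with error at most $\rho$ changes the output by at most $D\rho e^\tau$. Hence $O(\tau\log D)$ activation bits preserve the rate. Only the weights have constant precision.

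## 10 Conclusion

For smooth nonaffine targets, the best exchange of depth for accuracy in ReLU residual networks is a power law. Its exponent is $(3.5911\ldots+o(1))$ times the effective horizon, whether the weights are real or ternary. A substantially higher order requires a longer horizon or an operation, such as squaring, that is not piecewise linear.

## Appendix A: Proof of Ternary Compilation

We prove Lemma 5, taking $r$ to be a positive integer. Let $q$ bound the number of program registers. Add $2r$ scratch registers, and fix an integer $K\ge3q^2\tau$.

We first use a finite rational library. It contains the zero block, the loop blocks, and the increment maps of all shears of cost at most one with coefficients in $K^{-1}\mathbb Z$. All these blocks have gain at most one.

*Step 1: general shears.* Consider a nonelementary shear of cost $c>0$. Divide its coefficients by $c$ and round them toward zero to $K^{-1}\mathbb Z$. Run the resulting block for $\lfloor c/h\rfloor$ steps.

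The sources do not change. The remaining discrepancy therefore consists of at most $3q^2$ elementary shears, each of cost at most $c/K+h$. Over the whole program, this increases the cost by at most $1+o(1)$.

*Step 2: elementary shears.* Put $B=\lfloor h^{-1/2}\rfloor$ and $\beta=Bh$. A greedy expansion of a coefficient $t$ gives integers $n_j\ge0$ with

$$
|t|=h\sum_{j=0}^{2r}n_j\beta^j+O(h\beta^{2r}),\qquad n_0\le|t|/h,\qquad n_j\le1/\beta\quad(j\ge1).
$$

The term $j=0$ takes $n_0$ direct steps. For $j\ge1$, pass the source expression along a chain of $j$ scratch registers, using $B$ steps per link. The last register then holds $\beta^j$ times that expression. Add it to the target for $n_j$ steps with the sign of $t$, and undo the chain in reverse order.

The scratch registers return exactly to zero. The shear is thus executed with coefficient error $O(D^{-r-1})$ in at most $|t|/h+O(\sqrt D)$ steps.

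*Step 3: depth and error.* There are $o(\sqrt D)$ elementary shears. The total number of steps is at most $(\tau-1+o(1))/h+o(D)$, which is less than $D$ for large $D$. Pad with the zero block.

An instruction of cost $c$ is $e^c$-Lipschitz, and all states remain bounded independently of $D$. The coefficient errors therefore change the output by $O(D^{-r})$.

*Step 4: ternary weights.* Let $P$ be a common denominator for the library. Its blocks have $b=0$, so

$$
P^2G(z)=(P^2A)z+(PV)(PWz)_++P^2c
$$

has integer entries. Express the constant term through the neuron $(0\cdot z+1)_+$, which contributes no gain.

Replace each register and each neuron by sufficiently many identical copies. Split every integer weight into weights of the same sign and modulus one, reading distinct copies. The copies remain equal throughout the computation, and splitting preserves the gain.

The resulting blocks are ternary and have gain at most $P^2$. With $T=\tau/P^2$, they execute the same steps at effective horizon at most $\tau$. The input map duplicates coordinates and appends zeros, and the output map selects one coordinate. Both are ternary and have norm one. ∎
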